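# Many-Task Dirty Models: A Sharp Signal Threshold for Symmetric Penalties and the Limits of Non-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex dirty models can select features without an irrepresentability condition on the design, but the existing guarantee needs coefficients large enough to be seen in a single task. We determine how far this requirement can be relaxed in Gaussian multi-task regression as the number of tasks grows. We consider all penalties that treat features separately and identically, are symmetric in the tasks, and have concavity at most $\mu<1$, together with the dirty penalties built from $\mu$-amenable functions.

The threshold for the mean squared coefficient of a shared feature is exactly $(\mu^{-2}-1)\sigma^2/n$, where $\sigma^2$ is the noise variance and $n$ is the sample size per task. Below it, there are signals and nearly orthogonal designs for which, with probability tending to one, every nonzero stationary point of every such penalty selects an irrelevant feature. Above it, the dirty MCP recovers the support on every standardized design whose smallest eigenvalue exceeds $\mu$. This second statement assumes that shared coefficients are spread across tasks, that task-specific ones are few and strong, and that the dimension is subexponential in the number of tasks. For a family of designs with orthogonal relevant features, we also find the exact amount of correlation that can be tolerated at each signal level.

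## 1. Introduction

A dirty model describes $m$ regression tasks on $p$ features by a coefficient matrix with a few shared rows and a few isolated entries (Jalali et al., 2010). Convex estimators of sparse and group-sparse parameters select the correct features only under an incoherence, or irrepresentability, condition on the design (Zhao & Yu, 2006; Bach, 2008; Obozinski et al., 2011). Loh & Wainwright (2017) showed that mildly non-convex penalties such as SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) remove this condition. Yang & Lozano (2017) carried their approach over to dirty models.

The multi-task guarantee of Yang & Lozano rests on an entrywise error bound, so it certifies only coefficients of order $\sigma\sqrt{\log(pm)/n}$ or larger. One would hope that more tasks make weaker shared features visible. With orthogonal designs they do: the group Lasso detects coefficients of size $o(\sigma/\sqrt n)$ as $m\to\infty$ (Kolar et al., 2011; see also Butucea et al., 2023). Can a non-convex penalty deliver both benefits at once?

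We show that bounded concavity rules this out. Write $\tau\sigma^2/n$ for the mean squared coefficient of a shared feature. Our contributions, for the penalties described in the abstract and $m\to\infty$, are as follows.

- For designs with orthogonal relevant features and one correlated decoy, we compute the largest irrepresentability constant that any of these penalties can tolerate (Theorem 1). For weak signals it equals 1, as for convex penalties. The converse holds for all penalties simultaneously, so it covers every data-driven tuning rule.
- We deduce that recovery without incoherence requires $\tau\ge\mu^{-2}-1$. The dirty MCP attains this constant for the signals and designs specified in Section 4 (Theorem 2 and Corollary 1).

We also prove two weaker barriers outside this class. One allows non-separable, weakly convex penalties chosen without the design. The other allows arbitrary concavity (Section 5).

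The closest positive results are the oracle properties of the group MCP (Huang et al., 2012). The fact that bounded concavity delays *unbiasedness* goes back to Zhang (2010). Correct selection asks much less than unbiasedness, and our point is that, without incoherence, it costs exactly as much.

Earlier lower bounds for whole classes of penalties concern prediction with ill-conditioned designs (Zhang et al., 2017) or estimation with convex penalties (Celentano & Montanari, 2022). We know of no earlier sharp converse for selection over a class of non-convex penalties. We borrow two ideas. Symmetric convex penalties act almost entrywise in high dimensions (Celentano, 2021), and the two parts of a dirty decomposition can be given matching signs (Yang & Lozano, 2017, Lemma 1).

Section 2 gives the setup, and Sections 3–5 state the results. Proofs are in the appendix.

## 2. Multi-Task Dirty Models: Setup and Penalties

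For $k=1,\dots,m$ we observe
$$y^{(k)}=X^{(k)}\theta^{*(k)}+w^{(k)},\qquad w^{(k)}\sim N(0,\sigma^2I_n),$$
with independent noise vectors. The coefficient vectors are the columns of $\theta^*\in\mathbb R^{p\times m}$. We write $\theta_j$ for row $j$ and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Throughout, **coefficients are measured in units of $\sigma/\sqrt n$**. Equivalently, $\sigma^2=n$. This rescaling preserves the classes of penalties below. With $G^{(k)}=X^{(k)\top}X^{(k)}/n$, we then have
$$z^{(k)}:=X^{(k)\top}y^{(k)}/n\sim N\big(G^{(k)}\theta^{*(k)},\,G^{(k)}\big).$$

We study the program
$$\underset{\theta}{\text{minimize}}\quad \frac1{2n}\sum_{k=1}^m\|y^{(k)}-X^{(k)}\theta^{(k)}\|^2+\sum_{j=1}^p r(\theta_j).\tag{1}$$
Let $g^{(k)}=z^{(k)}-G^{(k)}\theta^{(k)}$. We call $\theta$ *stationary* if $g_j\in\partial r(\theta_j)$ for every row $j$, where $\partial$ is the Clarke subdifferential. All local minimizers are stationary.

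**Definition 1.** Let $0\le\mu<1$. A function $r:\mathbb R^m\to\mathbb R$ is *$\mu$-admissible* if it is of one of the following two types.

**(R1)** It is invariant under signed permutations, and $r+\frac\mu2\|\cdot\|^2$ is convex.

**(R2)** For some $a\in[2,\infty]$,
$$r(x)=\min_{\alpha+\beta=x}\ \sum_k\rho_1(|\alpha_k|)+\rho_2(\|\beta\|_a).$$
Here each $\rho_i$ is continuous, vanishes at zero, and satisfies $(\lambda_i-\mu t)_+\le\rho_i'(t)\le\lambda_i$ for $t>0$, with $\lambda_i>0$.

Type (R1) includes the group Lasso, the sparse group Lasso, the convex dirty model, and group SCAD and MCP with concavity at most $\mu$. Type (R2) includes the dirty penalties of Yang & Lozano built from $\mu$-amenable functions. We do not assume that these are weakly convex.

We write
$$\mathrm{MCP}_\lambda(t)=\max_{0\le y\le t}\big(\lambda y-\tfrac\mu2y^2\big).$$
The *group MCP* is $r(x)=\mathrm{MCP}_\lambda(\|x\|)$. The *dirty MCP* is (R2) with $a=2$ and $\rho_i=\mathrm{MCP}_{\lambda_i}$.

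The converse uses only the following properties.

**Proposition 1.** *Let $r$ be $\mu$-admissible. Then $K=\partial r(0)$ is nonempty, compact, convex and invariant under signed permutations. Put $\Lambda=\max_{g\in K}\|g\|_\infty$. If $g\in\partial r(x)$ and $\tilde z=x+g$, then for all $k$,*
$$(1-\mu)\|x\|\le\operatorname{dist}(\tilde z,K),\qquad \tilde z_kx_k\ge(1-\mu)x_k^2.\tag{2}$$
*If also $\Lambda>0$, then for all $k,l$,*
$$(1-\mu)\big||x_k|-|x_l|\big|\le\big||\tilde z_k|-|\tilde z_l|\big|+|\tilde z_k\tilde z_l|/\Lambda.\tag{3}$$

## 3. How Much Correlation Non-Convexity Can Tolerate

Fix $c\in(0,\infty)^s$ with $\delta:=\|c\|_2<1$. Let $\Sigma$ be the identity matrix of order $s+2$, except that $\Sigma_{i,s+1}=\Sigma_{s+1,i}=c_i$ for $i\le s$. The features in $S=\{1,\dots,s\}$ are relevant, feature $s+1$ is a decoy, and feature $s+2$ is uncorrelated with the rest.

The spectrum of $\Sigma$ lies in $[1-\delta,1+\delta]$. Its irrepresentability constant is
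$$\mathcal I:=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=\|c\|_1,$$
and the classical incoherence condition is $\mathcal I<1$.

For fixed $\tau>0$, take
$$\theta^*_{ik}=\sqrt\tau\,\xi_k\quad(i\in S),\qquad\theta^*_j=0\quad(j\notin S),\tag{4}$$
where the $\xi_k$ are independent standard normals, independent of the designs and the noise. Put $u=\sqrt{1+\tau}$. Define $\mathcal I_*=\infty$ if $\mu u\ge1$, and otherwise
$$\mathcal I_*^2=\frac1\tau\max_{1\le t\le u}\left\{\frac{(1-\mu)^2u^2\,(t^2-1+\delta^2)}{(t-\mu u)^2}-\delta^2\right\}.\tag{5}$$
Taking $t=u$ shows that $\mathcal I_*\ge1$.

**Theorem 1.** *Fix $\mu\in[0,1)$, $\tau$ and $c$. Draw the signal by (4), and let $m\to\infty$.*

*(a) Suppose $\mathcal I>\mathcal I_*$. Let $n$ and $p\ge s+2$ depend on $m$ arbitrarily. Assume that the leading $(s+2)\times(s+2)$ blocks of the $G^{(k)}$ converge to $\Sigma$ uniformly in $k$, in probability. Then, with probability tending to one, simultaneously for all $\mu$-admissible $r$, every nonzero stationary point of (1) has a nonzero row outside $S$.*

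*(b) Suppose $\mathcal I<\mathcal I_*$, $p=s+2$ and $G^{(k)}=\Sigma$. For a suitable deterministic $\lambda$, the group MCP has a stationary point with row support $S$, with probability tending to one. If $\mu<1-\delta$, it is the only stationary point.*

The derivative of the expression in (5) has the sign of $1-\delta^2-\mu ut$. Hence $\mathcal I_*=1$ whenever $\mu(1+\tau)\le1-\delta^2$. For $\mu>0$, letting $\delta\to0$ gives three regimes.

| Signal level | Limit of $\mathcal I_*$ | Effect of non-convexity |
|---|---|---|
| $\tau\le\mu^{-1}-1$ | $1$ | none |
| $\mu^{-1}-1<\tau<\mu^{-2}-1$ | $(1-\mu)\sqrt{\dfrac{1+\tau}{\tau\,(1-\mu^2(1+\tau))}}$ | relaxes incoherence |
| $\tau\ge\mu^{-2}-1$ | $\infty$ | removes incoherence |

For the common choice $\mu=1/3$, the transitions occur at $\tau=2$ and $\tau=8$.

**Remarks.** Part (a) places no condition on the other $p-s-2$ features. It covers Gaussian designs of any dimension whose covariance has leading block $\Sigma$, as soon as $n/\log m\to\infty$.

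Yang & Lozano also impose a side constraint on a convex dirty norm of $\theta$. Part (a) remains true with that constraint for (R1). It also remains true for (R2) when $\lambda_1\ge\sqrt{\log m}$, as in their tuning (see Appendix A).

## 4. A Sharp Threshold for Support Set Recovery

We now allow general designs and dirty signals. Fix $\mu\in(0,1)$ and $\kappa\in(0,1]$, and put $M=2\sqrt{\log(pm)/\kappa}$. Assume that every row of $\theta^*$ is of one of two kinds.

- A *shared* row satisfies $\frac1m\sum_k\min\{\theta_{jk}^{*2},\log m\}\ge\tau$.
- A *private* row has at most $k_0$ nonzero entries, each of magnitude at least $4M/\mu$. Zero rows are private.

Let $U$ consist of all positions in shared rows and the nonzero positions in private rows. Let $U_k$ be its section in task $k$. The *oracle estimator* $\theta^\circ$ is least squares restricted to $U$.

**Theorem 2.** *Fix $\tau>\mu^{-2}-1$ and $t\in(1,\mu\sqrt{1+\tau})$. Let $m\to\infty$ with $(1+k_0)\log(pm)=o(m)$. Suppose that the signal is as above, that each $G^{(k)}$ has unit diagonal, and that $G^{(k)}_{U_kU_k}\succeq\kappa I$. Use the dirty MCP with $\lambda_1=2M$ and $\lambda_2=t\sqrt m$.*

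*With probability tending to one, uniformly over these signals and designs, $\theta^\circ$ is a stationary point of (1) with support $U$. If also $\min_k\lambda_{\min}(G^{(k)})>\mu$, it is the unique global minimizer.*

Thus shared coefficients need no logarithmic factor. The next result shows that the remaining constant cannot be lowered.

**Corollary 1.** *Fix $\mu\in(0,1)$ and $0<\delta<1-\mu$. Consider designs whose Gram matrices have unit diagonal and spectrum in $[1-\delta,1+\delta]$. Consider signals as above, with $\kappa=1-\delta$ and $(1+k_0)\log(pm)=o(m)$. The following hold with probability tending to one as $m\to\infty$.*

*(a) If $\tau>\mu^{-2}-1$, the global minimizer for the dirty MCP of Theorem 2 has support $U$. The convergence is uniform over these designs and signals.*

*(b) If $0<\tau<\mu^{-2}-1$, there are such designs and deterministic signals, with $p$ fixed, for which no stationary point of any $\mu$-admissible penalty has the correct row support.*

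The threshold does not depend on $\delta>0$. At $\delta=0$, by contrast, the group Lasso recovers row-sparse signals for every $\tau>0$.

The instances in (b) are statistically easy. Let $\hat\theta$ be ordinary least squares. The statistic $\sum_k(\hat\theta_{jk}^2-\operatorname{Var}\hat\theta_{jk})$ has mean $\|\theta_j^*\|^2$ and variance $O(m+\|\theta_j^*\|^2)$. By Chebyshev's inequality, thresholding it at $\tau m/2$ recovers the rows whenever $\tau\sqrt m\to\infty$. The obstruction therefore comes from program (1) and not from the data.

## 5. Limits of More General Regularizers

A penalty might couple the rows, for instance through a spectral term, or treat them unequally. If it is weakly convex and is chosen without the design, a constant barrier remains.

**Theorem 3.** *Let $\kappa_0=1-1/\sqrt2$, $0\le\mu<\kappa_0$ and $\tau=\frac23(\kappa_0-\mu)$. There are $4\times4$ correlation matrices $\Sigma,\Sigma'$, with spectra in $(\mu,2)$, that have the following property. Consider the two models*
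$$G^{(k)}=\Sigma,\quad\theta^{*(k)}=\sqrt\tau\,\xi_k(1,1,0,0)^\top;\qquad\quad G^{(k)}=\Sigma',\quad\theta^{*(k)}=\sqrt\tau\,\xi_k(0,0,1,1)^\top,$$
*with $\xi_k$ as in (4). In both, replace the penalty in (1) by the same function $R:\mathbb R^{4\times m}\to\mathbb R$, where $R+\frac\mu2\|\cdot\|^2$ is convex. For every $m$ and every such $R$, the minimizer has the wrong row support with probability at least $1/2$ in one of the two models.*

One might instead allow unlimited concavity. The attraction of amenable penalties, however, is that the oracle estimator is the *only* stationary point. No fixed penalty keeps this property for arbitrarily weak signals.

**Proposition 2.** *Let $p=2$, $\delta\in(0,1)$, $\tau=\delta^2/(1-\delta^2)^2$ and $x\in\mathbb R^m$. In model 0 the features are orthonormal, $\theta_1^*=x$ and $\theta_2^*=0$. In model 1 they are standardized with correlation $\delta$, and $\theta_2^*=\sqrt\tau\,\xi$ and $\theta_1^*=x-\delta\theta_2^*$, where $\xi\sim N(0,I_m)$.*

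*For any fixed locally Lipschitz penalty on $\mathbb R^{2\times m}$, least squares on feature 1 alone is stationary with the same probability in both models.*

That point is the oracle estimator in model 0, and it omits a relevant feature in model 1.

## 6. Concluding Remarks

For $\mu$-admissible penalties and many tasks, the signal requirement on shared features can be lowered to $(\mu^{-2}-1)\sigma^2/n$ in mean square, and no further without an incoherence condition. The lower bounds concern the support of the penalized solution itself. They do not cover refitting followed by testing, or feature-specific weights that depend on the design. The sharp constant for non-separable penalties remains open.

# Appendix

## A. Proof of Proposition 1

Both types of penalty are locally Lipschitz and invariant under signed permutations, which gives the claims about $K$. For the first part of (2), it suffices to prove
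$$\langle g-g',x\rangle\ge-\mu\|x\|^2\qquad\text{for all }g'\in K.\tag{6}$$
Indeed, (6) gives $(1-\mu)\|x\|^2\le\langle\tilde z-g',x\rangle$, and Cauchy–Schwarz applies.

**Type (R1).** Weak convexity gives $\langle g-g',x-x'\rangle\ge-\mu\|x-x'\|^2$ whenever $g'\in\partial r(x')$. Taking $x'=0$ proves (6).

Next let $(x',g')$ be the reflection of $(x,g)$ in $\nu^\perp$, where $\nu=e_k$ or $\nu=\pm e_k\pm e_l$. This reflection is a signed permutation, so
$$\langle\tilde z,\nu\rangle\langle x,\nu\rangle\ge(1-\mu)\langle x,\nu\rangle^2.$$
The choice $\nu=e_k$ completes (2). The choice $\nu=\operatorname{sign}(\tilde z_k)e_k-\operatorname{sign}(\tilde z_l)e_l$, with $\operatorname{sign}0=1$, gives (3) without its last term.

**Type (R2).** Let $\Omega(x)=\min_{\alpha+\beta=x}\lambda_1\|\alpha\|_1+\lambda_2\|\beta\|_a$. Since $\rho_i$ is $\lambda_i$-Lipschitz, $|r(x)-r(x')|\le\Omega(x-x')$. Every subgradient $g'$, at any point, therefore satisfies $\langle g',\cdot\rangle\le\Omega$ and $\|g'\|_\infty\le\lambda_1$. In particular $\Lambda\le\lambda_1$.

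We claim that every $g\in\partial r(x)$ satisfies
$$\langle g,x\rangle\ge\Omega(x)-\mu\|x\|^2,\qquad g_kx_k\ge0,\tag{7}$$
$$\operatorname{sign}(x_k)\,g_k\ge(1-\mu|x_k|/\lambda_1)_+\,|g_l|\quad\text{whenever }|x_k|>|x_l|.\tag{8}$$
These conditions pass to limits and are convex in $g$. The Clarke subdifferential is the convex hull of the limits of gradients (Clarke, 1983, Theorem 2.5.1). We may therefore assume that $g=\nabla r(x)$.

Choose an optimal decomposition in which $\alpha_k$ and $\beta_k$ lie between $0$ and $x_k$. One exists because clipping $\alpha_k$ to this interval increases neither $|\alpha_k|$ nor $|\beta_k|$. Perturbing $\alpha$ alone, or $\beta$ alone, gives an upper bound on $r$ that is tight at $x$. Hence
$$g_k=\operatorname{sign}(\alpha_k)\rho_1'(|\alpha_k|)\ \text{ if }\alpha_k\ne0,\qquad g\in\rho_2'(\|\beta\|_a)\,\partial\|\beta\|_a\ \text{ if }\beta\ne0.$$
It follows that $g_kx_k\ge0$. Since $\|\beta\|_a\le\|\beta\|$ and the signs match,
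$$\langle g,x\rangle\ge\lambda_1\|\alpha\|_1+\lambda_2\|\beta\|_a-\mu(\|\alpha\|^2+\|\beta\|_a^2)\ge\Omega(x)-\mu\|x\|^2.$$

For (8) there are two cases. If $\alpha_k\ne0$, then $|g_k|\ge(\lambda_1-\mu|x_k|)_+$, while $|g_l|\le\lambda_1$. If $\alpha_k=0$, then $|\beta_k|>|\beta_l|$, so $|g_k|\ge|g_l|$. This proves the claim.

Now (7) gives (6) and the second part of (2). It also gives $|\tilde z_k|=|x_k|+|g_k|$. For $|x_k|>|x_l|$, inequality (8) then yields
$$|x_k|-|x_l|\le|\tilde z_k|-|\tilde z_l|+|\tilde z_k\tilde z_l|/\lambda_1,$$
which implies (3). ∎

**The side constraint.** An active constraint replaces $\partial r$ by $\partial r+\partial N$, where $N$ is a nonnegative multiple of a symmetric norm. Type (R1) is closed under this operation. For (R2), take $K=\partial r(0)+\partial N(0)$. The operation preserves (6), (8) and $g_kx_k\ge0$. Hence (2) holds, and (3) holds with $\lambda_1$ in place of $\Lambda$. The proof of Theorem 1(a) needs only that this denominator tends to infinity.

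## B. Proofs for the Phase Transition

### B.1. Proof of Theorem 1(a)

Let $\Xi,W_1,\dots,W_{s+2}$ be independent standard normals, and set
$$Z_i=\sqrt\tau\,\Xi+W_i\ \ (i\le s),\qquad A=\sum_{i\le s}c_iZ_i,$$
$$Z_{s+1}=A+\sqrt{1-\delta^2}\,W_{s+1},\qquad Z_{s+2}=W_{s+2}.$$
Then $\operatorname{Var}Z_i=u^2$ for $i\le s$, and
$$q^2:=\operatorname{Var}A=\delta^2+\tau\mathcal I^2,\qquad v^2:=\operatorname{Var}Z_{s+1}=1+\tau\mathcal I^2.$$
Since $\mathcal I>\mathcal I_*\ge1$, we have $v>u$ and $\mu u<1$.

Given the designs, the vectors $(z_{jk})_{j\le s+2}$ are independent centered Gaussians. Their covariances converge to that of $Z$, uniformly in $k$. Let $T_l(x)$ be the sum of the $l$ largest absolute entries of $x$, and let $\bar T_l$ be its mean under $N(0,I_m)$. By the law of large numbers and Lemma 1, the following hold in probability:

- **(E1)** The empirical law of these $m$ vectors converges to the law of $Z$ in the 2-Wasserstein distance $\mathcal W_2$.
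- **(E2)** For each $j\le s+2$, $\max_l\big|T_l(z_j)/\bar T_l-\sqrt{\operatorname{Var}Z_j}\big|\to0$.

Choose $\epsilon_m\to0$ so slowly that these errors and the Gram-block errors are all at most $\epsilon_m$ with probability tending to one. We show that, for large $m$, the conclusion holds at every outcome in that event.

Suppose not. For infinitely many $m$, pick such an outcome, an admissible penalty, and a nonzero stationary point $\theta$ that vanishes outside $S$. The rest of the proof is deterministic, and we pass to subsequences freely. Constants do not depend on $m$.

**Step 1: the size of the fit.** Put $\tilde z_i=\theta_i+g_i$ for $i\le s$, and let $M_k=\max_{i\le s}|\theta_{ik}|$. Uniformly in $k$,
$$\begin{aligned}
\tilde z_{ik}&=z_{ik}+o(1)M_k,\\
g_{s+1,k}&=z_{s+1,k}-\textstyle\sum_ic_i\theta_{ik}+o(1)M_k,\\
g_{s+2,k}&=z_{s+2,k}+o(1)M_k.
\end{aligned}\tag{9}$$
Let $D=\max_{i\le s}\operatorname{dist}(z_i,K)$. Applying (2) and absorbing the error terms gives
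$$\max_{i\le s}\|\theta_i\|\le\frac{(1+o(1))D}{1-\mu},\qquad M_k\le C\max_{i\le s}|z_{ik}|.\tag{10}$$
Since $\theta\ne0$, we have $D>0$. Stationarity gives $g_{s+1},g_{s+2}\in K$. By (9), (10) and (E2) with $l=1$,
$$\Lambda\ge\|g_{s+2}\|_\infty=(1+o(1))\bar T_1\to\infty.$$
As $0\in K$, we also have $D=O(\sqrt m)$. We may assume that $D/\sqrt m\to d$ and, after relabeling, that $D=\operatorname{dist}(z_1,K)$.

**Step 2: $d>0$.** This step excludes penalties that fit only the extreme entries of each row. Suppose $d=0$, and fix $u<u_1<u_2<v$.

By (9) and (10), $\|z_{s+1}-g_{s+1}\|\le CD$. Hence
$$T_l(g_{s+1})\ge(v-o(1))\bar T_l-C\sqrt l\,D.$$
Since $\bar T_l/l$ is bounded below, a large constant $C'$ gives
$$T_l(g_{s+1})\ge u_2\bar T_l\qquad\text{for }l\ge l_0:=\lceil C'D^2\rceil.$$
Here $l_0=o(m)$. Put $h=u_2\bar T_{l_0}/l_0$. Because $T_l(g_{s+1})/l$ is nonincreasing, $T_l(g_{s+1})\ge lh$ for $l\le l_0$.

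For $i\le s$, let $z_i'$ be $z_i$ with its entries clipped to $[-h,h]$. Then for every $l$,
$$T_l(z_i')\le\min\{lh,\,u_1\bar T_l\}\le T_l(g_{s+1}).$$
Lemma 2 gives $z_i'\in K$. Therefore
$$D^2\le\max_{i\le s}\sum_k(|z_{ik}|-h)_+^2\le\max_{i\le s}\sum_k(z_{ik}^2-h^2)_+.\tag{11}$$
If $l_0=1$, the right side is zero, which is impossible. So $l_0\ge2$ and $D^2\ge l_0/(2C')$.

Fix $\epsilon>0$ with $(1+\epsilon)u_1^2<u_2^2$. By Lemma 1, for large $m$ we have $h^2\ge2u_1^2(1+\epsilon)\log(2m/l_0)$. The $l$-th largest of the $z_{ik}^2$ is at most $(u_1\bar T_l/l)^2\le2u_1^2\log(2m/l)$. With $l_1=l_0(l_0/2m)^\epsilon$, inequality (11) gives
$$D^2\le2u_1^2\sum_{l\ge1}\big(\log(l_1/l)\big)_+\le2u_1^2\,l_1=o(l_0).$$
This contradiction proves $d>0$.

**Step 3: an entrywise limit.** By (E1) and (10), the empirical laws of $\big((z_{jk})_{j\le s+2},(\theta_{ik})_{i\le s}\big)$ are uniformly square integrable. Along a subsequence they converge in $\mathcal W_2$ to the law of some $(Z,\Theta)$.

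By (9), the empirical law of $(\tilde z_{ik},\theta_{ik})$ converges to that of $(Z_i,\Theta_i)$. Every point in the support of this law is a limit of data points. Since $\Lambda\to\infty$, (2) and (3) show that any two support points $(z,x)$ and $(z',x')$ satisfy
$$zx\ge(1-\mu)x^2,\qquad(1-\mu)\big||x|-|x'|\big|\le\big||z|-|z'|\big|.$$
Thus $x$ is determined by $z$. Together with (10), this gives measurable functions $F_i$ with
$$\Theta_i=F_i(Z_i),\qquad\mathbb E\,\Theta_i^2\le d^2/(1-\mu)^2.\tag{12}$$

**Step 4: a supporting hyperplane of $K$.** Let $\Pi_K$ be the Euclidean projection onto $K$, and let $\omega=z_1-\Pi_Kz_1$. The map $\mathrm{id}-\Pi_K$ is 1-Lipschitz and commutes with signed permutations. Comparing $z_1$ with its reflections gives
$$|\omega_k|\le|z_{1k}|,\qquad|\omega_k\pm\omega_l|\le|z_{1k}\pm z_{1l}|.$$
By interpolation, $\omega_k=\psi_m(z_{1k}/u)$ for an odd, $u$-Lipschitz function $\psi_m$.

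By Arzelà–Ascoli, we may assume that $\psi_m\to\psi$ locally uniformly. With (E1), this gives $\|\omega-\psi(z_1/u)\|=o(\sqrt m)$, where $\psi$ acts entrywise. For a standard normal $N$, put $b=\mathbb E\,N\psi(N)$. Then
$$\mathbb E\psi(N)=0,\qquad\mathbb E\psi(N)^2=d^2,\qquad\langle\omega,z_1\rangle/m\to ub.$$

For every $g'\in K$ and every permutation matrix $P$,
$$\langle P\omega,g'\rangle\le\langle\omega,\Pi_Kz_1\rangle=\langle\omega,z_1\rangle-D^2.$$
Taking $g'=0$ shows that $ub\ge d^2>0$.

Suppose the empirical law of $x\in\mathbb R^m$ tends to $N(0,1)$ in $\mathcal W_2$. Then some permutation satisfies $\|Pz_1/u-x\|=o(\sqrt m)$. Consequently,
$$\frac1m\langle\psi(x),g'\rangle\le ub-d^2+o(1)\qquad\text{for }g'\in K\text{ with }\|g'\|=O(\sqrt m).\tag{13}$$

**Step 5: testing the two irrelevant rows.** Put $t=u-d^2/b$, so that $t<u$. Applying (13) with $x=z_{s+2}$ and $g'=g_{s+2}$ gives $b\le bt$. Hence $t\ge1$.

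For $\phi\in[0,\pi/2]$, let
$$N_\phi=(A/q)\cos\phi+W_{s+1}\sin\phi.$$
This is a standard normal and a linear combination of the $Z_j$. Apply (13) to the same combination of the $z_j$, with $g'=g_{s+1}$. By (9) and (12),
$$\mathbb E\,\psi(N_\phi)Z_{s+1}-\sum_ic_i\,\mathbb E\,\psi(N_\phi)F_i(Z_i)\le bt.\tag{14}$$

The first term equals $b\operatorname{Cov}(N_\phi,Z_{s+1})=b\,(q\cos\phi+\sqrt{1-\delta^2}\sin\phi)$.

The correlations $\varrho_i=\operatorname{Corr}(N_\phi,Z_i)$ are nonnegative, and $\sum_ic_i\varrho_i=(q/u)\cos\phi$. By Lemma 3 and (12), the sum in (14) is at most $\frac{q\,d^2\cos\phi}{(1-\mu)u}$.

Divide (14) by $b$ and use $d^2/b=u-t$. This gives
$$\frac{q\,(t-\mu u)}{(1-\mu)u}\cos\phi+\sqrt{1-\delta^2}\,\sin\phi\le t.$$
Both coefficients are positive, since $t\ge1>\mu u$. Maximizing over $\phi$ yields
$$(\delta^2+\tau\mathcal I^2)\,\frac{(t-\mu u)_+^2}{(1-\mu)^2u^2}+1-\delta^2\le t^2.\tag{15}$$
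As $t\in[1,u]$, this implies $\mathcal I\le\mathcal I_*$, a contradiction. ∎

### B.2. Proof of Theorem 1(b)

Since $\mathcal I<\mathcal I_*$, inequality (15) holds strictly for some $t\in[1,u]$. When $\mu u\ge1$, it does so at $t=1$. By continuity we may take $t\in(1,u)$. Set $\lambda=t\sqrt m$.

Let $\theta$ vanish outside $S$, and for $i\in S$ put
$$\theta_i=\nu_iz_i,\qquad\nu_i=\min\Big\{1,\frac{(1-\lambda/\|z_i\|)_+}{1-\mu}\Big\}.$$
In probability, each $\nu_i$ tends to the number $\nu>0$ given by $1-\nu=(t-\mu u)_+/((1-\mu)u)$.

When $\nu_i>0$, the residual $g_i=(1-\nu_i)z_i$ is a nonnegative multiple of $\theta_i$ and has norm $(\lambda-\mu\|\theta_i\|)_+$. So the rows in $S$ are stationary.

For the other two rows, $\|g_{s+2}\|^2/m\to1$, and $\|g_{s+1}\|^2/m$ tends to the left side of (15). Both limits are below $t^2$. With probability tending to one, both rows therefore lie in $\partial r(0)$, the ball of radius $\lambda$.

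If $\mu<1-\delta$, the objective is strictly convex, so the stationary point is unique. ∎

## C. Proofs of the Remaining Results

### C.1. Proof of Theorem 2

We construct a weakly convex minorant of the penalty that touches it at $\theta^\circ$.

**A family of minorants.** Let $\gamma\in[0,\lambda_1]^m$ satisfy $\|\gamma\|\le\lambda_2$, and define $r_\gamma(x)=\sum_k\mathrm{MCP}_{\gamma_k}(|x_k|)$. This function is subadditive, and $r_\gamma+\frac\mu2\|\cdot\|^2$ is convex. Moreover, $r_\gamma(\alpha)\le\sum_k\mathrm{MCP}_{\lambda_1}(|\alpha_k|)$, and
$$r_\gamma(\beta)=\max_{0\le y\le|\beta|}\big\{\langle\gamma,y\rangle-\tfrac\mu2\|y\|^2\big\}\le\mathrm{MCP}_{\lambda_2}(\|\beta\|).$$
Hence $r_\gamma\le r$ everywhere.

**The noise.** Let $e=\theta^\circ-\theta^*$, and let $g$ be the residual matrix at $\theta^\circ$.

- On $U$, $g_{jk}=0$, and $e_{jk}$ is centered Gaussian with variance in $[1,1/\kappa]$. The lower bound holds because a correlation matrix has an inverse with diagonal entries at least 1.
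- Off $U$, $e_{jk}=0$, and $g_{jk}$ is centered Gaussian with variance at most 1.

Different tasks are independent. For a shared row $j$, let $x_j$ be the sum of $e_j$ and the vector $\theta_j^*$ clipped to $[-M,M]$. Since $M^2\ge\log m$, we have $\mathbb E\|x_j\|^2\ge m(1+\tau)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|x_j\|\le1/\kappa$.

By Gaussian concentration and a union bound, with probability $1-O(1/(pm))$ we have, for all relevant $j$ and $k$,
$$|e_{jk}|,\,|g_{jk}|\le M,\qquad\|g_j\|\le\sqrt m+M,\qquad\|x_j\|\ge\sqrt{m(1+\tau)-1/\kappa}-M.$$
We work on this event with $m$ large, and recall that $(1+k_0)M^2=o(m)$.

**Shared rows.** Here $\mu\|x_j\|\ge\lambda_2$ and $|x_{jk}|\le\min\{|\theta^\circ_{jk}|,\lambda_1\}$. Take $\gamma_k=\lambda_2|x_{jk}|/\|x_j\|$. Then $\|\gamma\|=\lambda_2$, $\gamma_k\le\lambda_1$ and $|\theta_{jk}^\circ|\ge\gamma_k/\mu$. Thus $g_j=0\in\partial r_\gamma(\theta_j^\circ)$, and
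$$r_\gamma(\theta_j^\circ)=\lambda_2^2/(2\mu)\ge r(\theta_j^\circ).$$

**Private rows.** Take $\gamma_k=\lambda_1$ on $U$ and $\gamma_k=|g_{jk}|$ off $U$. Then
$$\|\gamma\|^2\le k_0\lambda_1^2+(\sqrt m+M)^2\le\lambda_2^2.$$
On $U$ we have $|\theta^\circ_{jk}|\ge4M/\mu-M\ge\lambda_1/\mu$. Thus $g_j\in\partial r_\gamma(\theta^\circ_j)$. The decomposition with $\beta=0$ shows that $r(\theta_j^\circ)\le r_\gamma(\theta_j^\circ)$.

**Conclusion.** In every row the minorant touches $r$ at $\theta_j^\circ$. So for all $x$,
$$r(x)\ge r(\theta_j^\circ)+\langle g_j,x-\theta_j^\circ\rangle-\tfrac\mu2\|x-\theta_j^\circ\|^2.$$
This gives $g_j\in\partial r(\theta_j^\circ)$, so $\theta^\circ$ is stationary. It also shows that the objective at any $\theta$ exceeds its value at $\theta^\circ$ by at least
$$\tfrac12\Big(\min_k\lambda_{\min}(G^{(k)})-\mu\Big)\|\theta-\theta^\circ\|^2.$$
Finally, the entries of $\theta^\circ$ on $U$ are nonzero almost surely. ∎

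### C.2. Proof of Corollary 1

Part (a) follows from Theorem 2, since $1-\delta>\mu$.

For (b), fix $\tau'\in(\tau,\mu^{-2}-1)$. At level $\tau'$, the number $\mathcal I_*$ is finite and does not depend on $s$. Take $c_i=\delta/\sqrt s$ with $\delta\sqrt s>\mathcal I_*$, and let $p=s+2$ and $G^{(k)}=\Sigma$.

Draw the signal by (4) at level $\tau'$. With probability tending to one, its nonzero rows are shared at level $\tau$ and the event used in B.1 holds. By Fubini's theorem, we can fix values of $\xi$ for which the first property holds and the second has conditional probability tending to one. ∎

### C.3. Proof of Theorem 3

Put $\epsilon=\tau/2=(\kappa_0-\mu)/3$. Use the ordered orthonormal basis
$$\tfrac1{\sqrt2}(1,1,0,0),\quad\tfrac1{\sqrt2}(0,0,1,-1),\quad\tfrac1{\sqrt2}(0,0,1,1),\quad\tfrac1{\sqrt2}(1,-1,0,0).$$
Let $J$ be the $2\times2$ all-ones matrix, and in this basis define
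$$B_\epsilon=\begin{pmatrix}1/2&1/2\\1/2&3/2-\epsilon\end{pmatrix},\qquad\Sigma=B_\epsilon\oplus(B_\epsilon+\epsilon J),\qquad\Sigma'=(B_\epsilon+\epsilon J)\oplus B_\epsilon.$$
Both matrices have unit diagonal in the standard basis. Both lie within $2\epsilon$ in operator norm of $B_0\oplus B_0$, whose eigenvalues are $1\pm1/\sqrt2$. Their spectra therefore lie in $(\mu,2)$, and the minimizers exist and are unique.

The random signal adds $\epsilon J$ to the first block of the covariance of $z^{(k)}$ in the first model, and to the second block in the second model. So in both models the $z^{(k)}$ are independent with law
$$N\big(0,(B_\epsilon+\epsilon J)\oplus(B_\epsilon+\epsilon J)\big).$$

It remains to show that no value of $z$ leads to success in both. Suppose the two minimizers $\theta,\theta'$ had row supports $\{1,2\}$ and $\{3,4\}$. Put $\Delta=\theta-\theta'\ne0$. Since the supports are disjoint, $\|\theta\|+\|\theta'\|\le\sqrt2\|\Delta\|$.

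We have $z-\Sigma\theta\in\partial R(\theta)$ and $z-\Sigma'\theta'\in\partial R(\theta')$. Weak convexity then gives
$$\mu\|\Delta\|^2\ge\langle\Sigma\theta-\Sigma'\theta',\Delta\rangle\ge(\kappa_0-2\sqrt2\,\epsilon)\|\Delta\|^2>\mu\|\Delta\|^2.$$
This is impossible, so the two success probabilities sum to at most one. ∎

### C.4. Proof of Proposition 2

Least squares on feature 1 has rows $(z_1,0)$. Its residual matrix has rows $(0,z_2-G_{12}z_1)$. Stationarity depends only on this pair of matrices.

In model 0, $z_1\sim N(x,I_m)$ and $z_2\sim N(0,I_m)$ are independent. In model 1, there are standard Gaussian vectors $W_1,W_2$, independent of each other and of $\xi$, such that
$$z_1=x+W_1,\qquad z_2-\delta z_1=\delta\xi+\sqrt{1-\delta^2}\,W_2.$$
The pair therefore has the same law in both models. ∎

## D. Auxiliary Lemmas

**Lemma 1.** *Let $N\sim N(0,I_m)$ and $\bar T_l=\mathbb E\,T_l(N)$. For an absolute constant $c_0>0$ and all $1\le l\le m$,*
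$$c_0\sqrt{\log(2m/l)}\le\bar T_l/l\le\sqrt{2\log(2m/l)}.$$
*If $l=o(m)$, the upper bound is attained up to a factor $1-o(1)$. Moreover, $\max_l|T_l(N)/\bar T_l-1|\to0$ in probability.*

*Proof.* For $\eta>0$, Jensen's inequality gives $e^{\eta\bar T_l/l}\le(2m/l)e^{\eta^2/2}$. Optimizing over $\eta$ proves the upper bound.

Splitting the coordinates into $l$ blocks gives $\bar T_l/l\ge\mathbb E\max_{k\le\lfloor m/l\rfloor}|N_k|$. Both lower bounds follow, since $\mathbb E\max_{k\le j}|N_k|\sim\sqrt{2\log j}$.

The function $T_l$ is $\sqrt l$-Lipschitz, so
$$\mathbb P\big(|T_l(N)/\bar T_l-1|>\eta\big)\le2\exp\big(-\tfrac12\eta^2c_0^2\,l\log(2m/l)\big).$$
The sum of these bounds over $l\le m$ tends to zero by dominated convergence. ∎

**Lemma 2** (weak majorization). *If $T_l(x)\le T_l(g)$ for all $l$, then $x$ lies in the convex hull of the signed permutations of $g$.*

*Proof.* For $\omega\in\mathbb R^m$, let $\omega_1^*\ge\dots\ge\omega_m^*$ be its sorted absolute entries, and put $\omega^*_{m+1}=0$. The support function of the hull at $\omega$ is $\sum_l(\omega_l^*-\omega_{l+1}^*)T_l(g)$. This is at least the same sum with $x$ in place of $g$, which is at least $\langle\omega,x\rangle$. ∎

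**Lemma 3** (Gebelein, 1941). *Let $(N,Z)$ be jointly Gaussian with correlation $\varrho$. If $\psi(N)$ and $F(Z)$ are square integrable and $\mathbb E\psi(N)=0$, then*
$$|\mathbb E\,\psi(N)F(Z)|\le|\varrho|\,\big(\mathbb E\psi(N)^2\big)^{1/2}\big(\mathbb EF(Z)^2\big)^{1/2}.$$
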